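\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\lse}{lse}
\newcommand{\spanone}{\operatorname{span}\{\mathbf{1}_n\}}

\begin{document}

\title{Why Does Anticipation Never Lose? A Convexity Proof of Performance Dominance in Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two no-regret learners facing the same payoffs can collect different rewards. A theorem of Abdelraouf and Shamma states that anticipatory replicator dynamics (RD) collects at least as much as standard RD, in every payoff environment and over every horizon. Their argument analyzes a singular optimal-control problem with Pontryagin's Maximum Principle. This paper proves the theorem in a few lines, using only the chain rule and the convexity of the log-sum-exp function. The observation behind the proof is that the standard score is a fixed convex combination of the anticipatory score and a lagged copy of that score. The same computation gives an explicit global storage function, identifies the case of equality, and shows that the reward is nondecreasing in the anticipation gain.
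\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An online learner must choose among actions while their payoffs change in ways that it cannot foresee. Its usual benchmark is the best constant strategy, and its shortfall against this benchmark is its regret \cite{cesa2006}. Replicator dynamics (RD), the continuous-time form of exponential weights, keeps the regret bounded. The reason is that its cumulative reward equals the increment of a convex function of its score \cite{sorin2009,kwon2017}.

A learning rule is also a dynamical system whose input is a payoff and whose output is a strategy, so it can be studied through passivity \cite{willems1972}. This viewpoint has produced convergence results in games \cite{fox2013,gao2021} and a link between passivity and finite regret \cite{abdelraouf2025}. It also covers higher-order rules such as anticipatory RD \cite{arslan2006}, which corrects the payoff by an estimate of its trend. The stability of such rules in games is studied in \cite{abdelraouf2026convergence,abdelraouf2026limits}.

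Abdelraouf and Shamma \cite{abdelraouf2026} used this viewpoint to compare rewards. Their main result \cite[Theorem~6]{abdelraouf2026} is a ``free lunch'': the cumulative reward of anticipatory RD never falls below that of standard RD. They note that passivity of a certain comparison system would imply the result, and they establish passivity for its linearization. For the global statement, they minimize the reward gap over payoff trajectories. They introduce costates, differentiate the switching function along a singular arc, and use the vanishing of the Hamiltonian to show that a minimizer has gap zero. The Maximum Principle gives only necessary conditions, so this route also requires a minimizer to exist, which is assumed there. To our knowledge, no other proof has appeared.

This paper shows that the theorem follows directly from convexity. The contributions are the following:

\begin{itemize}
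\item We prove the dominance theorem with one linear substitution and two inequalities. The proof covers every number of actions, all positive values of the parameters, every common initial score, and all locally integrable payoffs (Subsection~\ref{subsec:global}).

\item We read off from the proof a storage function for the nonlinear comparison system, which is therefore globally passive (Subsection~\ref{subsec:passivity}).

\item We determine when the dominance is strict, and we show that raising the anticipation gain never lowers the reward (Subsections~\ref{subsec:strict} and~\ref{subsec:gain}).
\end{itemize}

The tools are classical. The formula for the reward of RD is the one used in \cite{sorin2009,kwon2017}. Pairing a monotone nonlinearity with the derivative of its input, or with the difference between its input and a lagged copy, is the idea behind the Popov and Zames--Falb multipliers \cite{popov1962,zames1968}. Our storage function is a Jensen difference in the sense of \cite{burbea1982}. In related work, Jeng and Martins \cite{jeng2026} build a storage function from a Bregman divergence between a population state and its lagged copy, in order to prove stability of Nash equilibria. The step added here is the decomposition \eqref{eq:key}, which makes these tools apply to the comparison of two learners. Our proofs invoke no result from these works.

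%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

\subsection{Notations}
We write $\Delta_n$ for the set of probability vectors in $\mathbb{R}^n$, and $\mathbf{1}_n$ and $\mathbf{0}_n$ for the all-ones and zero vectors. For $v\in\mathbb{R}^n$, the log-sum-exp function and the softmax mapping are
\[
\lse(v)\coloneqq\ln\sum_{j=1}^n e^{v_j},
\qquad
\sigma(v)_i\coloneqq\frac{e^{v_i}}{\sum_{j=1}^n e^{v_j}} .
\]

\subsection{Online Learning}
A \emph{payoff trajectory} is a locally integrable function $p:[0,\infty)\to\mathbb{R}^n$. This class contains the continuously differentiable payoffs of \cite{abdelraouf2026}. All states below are absolutely continuous on bounded intervals, and relations involving their derivatives hold almost everywhere.

Standard RD has score $z_{\mathrm R}$ and strategy $x_{\mathrm R}$ given by
\begin{equation}\label{eq:RD}
\dot z_{\mathrm R}=p,\qquad x_{\mathrm R}=\sigma(z_{\mathrm R}).
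\end{equation}
Anticipatory RD, with gain $\gamma>0$ and filter rate $\lambda>0$, adds a low-pass prediction $m$ to the accumulated payoff $r$:
\begin{equation}\label{eq:ARD}
\begin{aligned}
\dot r&=p, &\qquad \dot m&=\gamma\lambda\,p-\lambda\,m,\\
z&=r+m, & x_{\mathrm{PR}}&=\sigma(z).
\end{aligned}
\end{equation}
This is the predictive form in which \cite{abdelraouf2026} states the theorem. Throughout, both learners receive the same $p$ and start with $r(0)=z_{\mathrm R}(0)$. Hence $z_{\mathrm R}=r$ and $x_{\mathrm R}=\sigma(r)$ at all times.

The \emph{regret} of a strategy trajectory $x(\cdot)$ at time $T$ is $\max_{\bar x\in\Delta_n}\int_0^T p^\top(\bar x-x)\,dt$.

\subsection{Passivity}
A system with input $p$ and output $y$ is \emph{passive} if some nonnegative, continuously differentiable function $V$ of its state satisfies $\dot V\le p^\top y$ along every trajectory. Such a $V$ is called a \emph{storage function}.

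\subsection{Properties of the Softmax Mapping}\label{subsec:softmax}
Two standard facts are needed, and we include their proofs.

\begin{itemize}
\item Differentiation gives $\nabla\lse=\sigma$. By the chain rule, every absolutely continuous path $v(\cdot)$ satisfies
\begin{equation}\label{eq:chain}
\int_0^T\dot v^\top\sigma(v)\,dt=\lse(v(T))-\lse(v(0)).
\end{equation}

\item The function $\lse$ is convex, and $\sigma$ is monotone:
\begin{equation}\label{eq:monotone}
(v-w)^\top\bigl(\sigma(v)-\sigma(w)\bigr)\ge0 .
\end{equation}
Indeed, let $d=v-w$ and $\varphi(s)=\lse(w+sd)$. With $x=\sigma(w+sd)$, one has $\varphi'(s)=d^\top x$ and $\varphi''(s)=\sum_i x_i(d_i-d^\top x)^2\ge0$. This proves convexity, and \eqref{eq:monotone} reads $\varphi'(1)\ge\varphi'(0)$. Since every $x_i$ is positive, equality holds in \eqref{eq:monotone} exactly when $v-w\in\spanone$.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
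\section{Motivation}

The two learners are compared through the cumulative reward gap
\[
\Delta P(T)\coloneqq\int_0^T p^\top(x_{\mathrm{PR}}-x_{\mathrm R})\,dt .
\]

\begin{definition}[Uniform Dominance \cite{abdelraouf2026}]
Anticipatory RD \emph{uniformly dominates} standard RD if $\Delta P(T)\ge0$ for every payoff trajectory and every $T>0$.
\end{definition}

If the prediction were exact, that is, $m=p$, then \eqref{eq:monotone} would make the integrand nonnegative. This is the oracle case of \cite[Theorem~1]{abdelraouf2026}. With the low-pass predictor, the integrand can be negative.

\begin{example}\label{ex:negative}
Let $n=2$, $\gamma=\lambda=1$, $m(0)=\mathbf{0}_2$, and $p(t)=[\,1-t,\ 0\,]^\top$. Then $m(t)=[\,2-t-2e^{-t},\ 0\,]^\top$, so $p_1<0<m_1$ just after $t=1$. At those times anticipatory RD puts more weight than standard RD on the worse action, and $\Delta P$ decreases.
\end{example}

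A proof must therefore show that such losses never exceed the earlier gains. We do this with the combination $r-m/(\gamma\lambda)$, chosen because the payoff cancels from its derivative.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Performance Comparison Between Standard and Anticipatory Replicator Dynamics}

Subsection~\ref{subsec:global} contains the complete proof of the main theorem. The remaining subsections draw consequences from it.

\subsection{Global performance comparison via convexity}\label{subsec:global}

\begin{theorem}\label{thm:main}
Let $\gamma,\lambda>0$, $r(0)=z_{\mathrm R}(0)$, and $m(0)=\mathbf{0}_n$. Then anticipatory RD \eqref{eq:ARD} uniformly dominates standard RD \eqref{eq:RD}: for every payoff trajectory $p(\cdot)$ and every $T>0$,
\[
\int_0^T p^\top x_{\mathrm{PR}}\,dt\;\ge\;\int_0^T p^\top x_{\mathrm R}\,dt .
\]
\end{theorem}

\begin{proof}
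Define
\begin{equation}\label{eq:u}
u\coloneqq r-\frac{m}{\gamma\lambda},
\qquad
\theta\coloneqq\frac{1}{1+\gamma\lambda}\in(0,1).
\end{equation}
Then $u(0)=z(0)=r(0)$. From \eqref{eq:ARD} we get $\dot u=m/\gamma$ and
\begin{equation}\label{eq:key}
r=\theta z+(1-\theta)u,
\qquad
z-u=\Bigl(\gamma+\frac1\lambda\Bigr)\dot u .
\end{equation}
The first identity gives $p=\theta\dot z+(1-\theta)\dot u$. The second, together with \eqref{eq:monotone}, gives $\dot u^\top\sigma(z)\ge\dot u^\top\sigma(u)$. Therefore,
\begin{align*}
&\int_0^T p^\top\sigma(z)\,dt\\
&\quad\ge\theta\int_0^T\dot z^\top\sigma(z)\,dt+(1-\theta)\int_0^T\dot u^\top\sigma(u)\,dt\\
&\quad=\theta\lse(z(T))+(1-\theta)\lse(u(T))-\lse(r(0))\\
&\quad\ge\lse(r(T))-\lse(r(0))\\
&\quad=\int_0^T p^\top\sigma(r)\,dt .
\end{align*}
Both equalities are the chain rule \eqref{eq:chain}, and the second inequality is the convexity of $\lse$.
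\end{proof}

The case $r(0)=\mathbf{0}_n$ is \cite[Theorem~6]{abdelraouf2026}. There the condition $m(0)=\mathbf{0}_n$ is imposed within the proof. Remark~\ref{rem:initial} shows that it cannot simply be dropped.

The identities \eqref{eq:key} have a simple meaning. The signal $u$ always moves straight toward the anticipatory score $z$, and the standard score $r$ divides the segment between them in a fixed ratio.

\begin{remark}\label{rem:ftrl}
The proof applies unchanged when $(\lse,\sigma)$ is replaced by $(f,\nabla f)$ for any continuously differentiable convex $f:\mathbb{R}^n\to\mathbb{R}$. In particular, it covers continuous-time follow-the-regularized-leader with a continuous, strictly convex regularizer on $\Delta_n$. In that case $f$ is the convex conjugate of the regularizer \cite{kwon2017}.
\end{remark}

\subsection{Global passivity of the comparison system}\label{subsec:passivity}

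The comparison system of \cite[Section~VIII-B]{abdelraouf2026} has state $(r,m)$, input $p$, and output $y=\sigma(z)-\sigma(r)$. Regard $z$ and $u$ as functions of the state through \eqref{eq:ARD} and \eqref{eq:u}. The slack in the two inequalities above is measured by
\begin{align*}
D(r,m)&\coloneqq\frac{1-\theta}{\gamma}\,m^\top\bigl(\sigma(z)-\sigma(u)\bigr),\\
V(r,m)&\coloneqq\theta\lse(z)+(1-\theta)\lse(u)-\lse(r).
\end{align*}
Convexity gives $V\ge0$. Since $m=(1-\theta)(z-u)$, inequality \eqref{eq:monotone} gives $D\ge0$, with equality exactly when $m\in\spanone$.

\begin{corollary}\label{cor:passivity}
The comparison system is passive with storage function $V$. For every initial state $(r(0),m(0))$,
\begin{equation}\label{eq:gap}
\Delta P(T)=\Bigl[V(r,m)\Bigr]_{t=0}^{t=T}+\int_0^T D(r,m)\,dt .
\end{equation}
\end{corollary}

\begin{proof}
The identities \eqref{eq:key} hold for every initial state. Using $\theta\dot z=p-(1-\theta)\dot u$ and $\dot u=m/\gamma$,
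\begin{align*}
\dot V&=\theta\dot z^\top\sigma(z)+(1-\theta)\dot u^\top\sigma(u)-p^\top\sigma(r)\\
&=p^\top y-D\;\le\;p^\top y .
\end{align*}
Integrating the equality gives \eqref{eq:gap}.
\end{proof}

Thus the losses in Example~\ref{ex:negative} are paid out of the stored amount $V$, while the integral of $D$ is never given back.

\begin{remark}\label{rem:initial}
Uniform dominance holds if and only if $m(0)\in\spanone$. For such $m(0)$, the identity $\lse(v+\alpha\mathbf{1}_n)=\lse(v)+\alpha$ gives $V(r(0),m(0))=0$, so \eqref{eq:gap} is nonnegative. For any other $m(0)$, take $p\equiv-m(0)$. Then $p^\top y<0$ at $t=0$ by the strict case of \eqref{eq:monotone}, so $\Delta P(T)<0$ for small $T$. In every case, \eqref{eq:gap} gives $\Delta P(T)\ge-V(r(0),m(0))$.
\end{remark}

\subsection{Strict dominance}\label{subsec:strict}

A free lunch in the sense of \cite{abdelraouf2026} also requires that both learners have no regret and that the gain in average reward be positive in some environment. These properties follow from the same formulas.

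\begin{corollary}\label{cor:strict}
Under the assumptions of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(i)] If $r(0)=\mathbf{0}_n$, both learners have regret at most $\ln n$.
\item[(ii)] $\Delta P(T)=0$ if and only if $p(t)\in\spanone$ for almost every $t\in[0,T]$.
\item[(iii)] If $p$ is periodic with zero mean and lies outside $\spanone$ on a set of positive measure, then $\liminf_{T\to\infty}\Delta P(T)/T>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The best constant strategy earns $\max_i r_i(T)\le\lse(r(T))$. Standard RD earns $\lse(r(T))-\ln n$ by \eqref{eq:chain}, and anticipatory RD earns at least as much.

(ii) If $\Delta P(T)=0$, then \eqref{eq:gap} forces the continuous function $D(r,m)$ to vanish on $[0,T]$. Hence $m\in\spanone$ on $[0,T]$, and $p=(\dot m+\lambda m)/(\gamma\lambda)$ lies in $\spanone$ almost everywhere. Conversely, a payoff in $\spanone$ gives all strategies the same reward.

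(iii) The score $r$ is periodic. The stable filter in \eqref{eq:ARD} has a solution $\bar m$ with the same period, and $m-\bar m\to\mathbf{0}_n$. All these signals are bounded, so $D(r,m)-D(r,\bar m)\to0$. As in (ii), $\bar m$ cannot remain in $\spanone$. The continuous periodic function $D(r,\bar m)\ge0$ therefore has a positive mean, and \eqref{eq:gap} gives the claim.
\end{proof}

\subsection{Monotonicity in the anticipation gain}\label{subsec:gain}

Standard RD is the case $\gamma=0$ of \eqref{eq:ARD} with $m(0)=\mathbf{0}_n$. Formula \eqref{eq:gap} also compares any two positive gains.

\begin{corollary}\label{cor:gain}
Fix $\lambda$, $r(0)$, $p(\cdot)$, and $T$, and let $m(0)=\mathbf{0}_n$. Then $\Delta P(T)$ is nondecreasing in $\gamma>0$.
\end{corollary}

\begin{proof}
The signal $q=m/\gamma$ solves $\dot q=\lambda(p-q)$ with $q(0)=\mathbf{0}_n$. Hence $q$, $r$, and $u=r-q/\lambda$ do not depend on $\gamma$. With $c=\gamma+1/\lambda$, we have $z=u+cq$ and $\theta=1/(\lambda c)$, so
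\begin{align*}
V&=\lse(u)-\lse(r)+\frac{\lse(u+cq)-\lse(u)}{\lambda c},\\
D&=\Bigl(1-\frac1{\lambda c}\Bigr)\,q^\top\bigl(\sigma(u+cq)-\sigma(u)\bigr).
\end{align*}
Difference quotients of a convex function are nondecreasing, so $V$ is nondecreasing in $c$. By \eqref{eq:monotone}, $D$ is a product of two nonnegative, nondecreasing functions of $c>1/\lambda$. Since $V=0$ at $t=0$, the claim follows from \eqref{eq:gap}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and future work}

The dominance theorem of Abdelraouf and Shamma follows once the standard score is written as a convex combination of the anticipatory score and its lagged copy. Monotonicity of the softmax mapping is applied along the trajectory, and convexity of $\lse$ is applied at the final time. The slack in these two steps gives the dissipation rate and the storage function of the comparison system.

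The decomposition \eqref{eq:key} uses the first-order form of the predictor. The question raised in \cite{abdelraouf2026} of global dominance for general passive predictors is not addressed here. A natural next step is to determine which predictors allow the standard score to be written as an average of the predictive score and several lagged copies of it.

\begin{thebibliography}{99}

\bibitem{cesa2006}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{sorin2009}
S.~Sorin, ``Exponential weight algorithm in continuous time,'' \emph{Mathematical Programming}, vol.~116, pp.~513--528, 2009.

\bibitem{kwon2017}
J.~Kwon and P.~Mertikopoulos, ``A continuous-time approach to online optimization,'' \emph{Journal of Dynamics and Games}, vol.~4, no.~2, pp.~125--148, 2017.

\bibitem{willems1972}
J.~C. Willems, ``Dissipative dynamical systems part~I: General theory,'' \emph{Archive for Rational Mechanics and Analysis}, vol.~45, no.~5, pp.~321--351, 1972.

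\bibitem{fox2013}
M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, no.~4, pp.~561--583, 2013.

\bibitem{gao2021}
B.~Gao and L.~Pavel, ``On passivity, reinforcement learning, and higher order learning in multiagent finite games,'' \emph{IEEE Transactions on Automatic Control}, vol.~66, no.~1, pp.~121--136, 2021.

\bibitem{abdelraouf2025}
H.~Abdelraouf, G.~Piliouras, and J.~S. Shamma, ``Passivity, no-regret, and convergent learning in contractive games,'' in \emph{Proc. 64th IEEE Conference on Decision and Control}, pp.~4948--4954, 2025.

\bibitem{arslan2006}
G.~Arslan and J.~S. Shamma, ``Anticipatory learning in general evolutionary games,'' in \emph{Proc. 45th IEEE Conference on Decision and Control}, pp.~6289--6294, 2006.

\bibitem{abdelraouf2026convergence}
H.~Abdelraouf, V.~Gupta, and J.~S. Shamma, ``Convergence of payoff-based higher-order replicator dynamics in contractive games,'' arXiv:2603.18219, 2026.

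\bibitem{abdelraouf2026limits}
H.~Abdelraouf, V.~Gupta, and J.~S. Shamma, ``Stabilization limits of payoff-based higher-order replicator dynamics,'' arXiv:2608.15308, 2026.

\bibitem{abdelraouf2026}
H.~Abdelraouf and J.~S. Shamma, ``Can a learner regret using a no-regret algorithm? A control-theoretic study of performance dominance,'' arXiv:2603.03173, 2026.

\bibitem{popov1962}
V.~M. Popov, ``Absolute stability of nonlinear systems of automatic control,'' \emph{Automation and Remote Control}, vol.~22, no.~8, pp.~857--875, 1962.

\bibitem{zames1968}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM Journal on Control}, vol.~6, no.~1, pp.~89--108, 1968.

\bibitem{burbea1982}
J.~Burbea and C.~R. Rao, ``On the convexity of some divergence measures based on entropy functions,'' \emph{IEEE Transactions on Information Theory}, vol.~28, no.~3, pp.~489--495, 1982.

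\bibitem{jeng2026}
T.~Jeng and N.~C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.

\end{thebibliography}

\end{document}
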